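# A Short Proof of Error Bounds for Causal Inference in the Presence of Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting is a standard way to estimate an average causal effect (ACE) from observational data. Desai and Sharma bound the error of any weighted estimator, and extend their bound to hidden confounders that corrupt a fraction $\eta$ of the outcomes. The extension relies on the robust mean estimator of Lai, Rao and Vempala, whose analysis uses uniform convergence over intervals. We give a short, self-contained proof of both bounds, for the same estimator and at the same rate $(\eta+\epsilon)^{3/4}$. The causal part is one telescoping identity. The robust part is Hoeffding's inequality applied to one bounded score, which controls the contaminated rows, the heavy tails and the sampling noise together. We also show that the confounded bound, as printed, needs absolute values on its bias terms, and we prove it in that form.

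## 1 Introduction

Suppose we want the effect of a binary treatment $T$ on an outcome $Y$, when both are influenced by observed variables $W$ and hidden variables $U$. The data come from a source distribution $Q$, while the effect is defined by the distribution $P$ of a randomized experiment. Methods such as stratification and inverse propensity weighting (IPW) reweight $Q$ to resemble $P$.

Desai and Sharma [1] prove a general error bound for such methods. When $U$ is ignorable, the error is at most a bias term plus a sampling term for each treatment arm (their Theorem 4.4). When $U$ corrupts some of the outcomes, conditional means are estimated robustly and the bound gains a contamination term (their Theorem 5.2).

The first bound is algebraic. The difficulty is in the second, where the size of the contamination term is quoted from Lai, Rao and Vempala [2]. Their estimator averages the points in the shortest interval that holds most of the sample. Because this interval depends on the data, existing analyses control all intervals at once, and then bound how far conditioning on an interval can move the population mean [2, 6, 7].

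In this paper we remove both steps. We give each row a score in $[-1,1]$. An uncorrupted row of moderate size scores its centered and rescaled outcome, with either choice of sign, and every other row scores $1$. If the total is small for both signs, then few rows are exceptional *and* the remaining outcomes nearly cancel. The accuracy of the estimator follows by counting.

## 2 Background & Contributions

### 2.1 Defining the causal effect

We use the notation of [1]. Write $P(w\mid t)$ for $P(W=w\mid T=t)$, and let $\mu_t(w)=E_P[Y\mid T=t,W=w]$. The ACE is
$$h^\infty(x_P)=E_P[Y\mid T=1]-E_P[Y\mid T=0],\qquad E_P[Y\mid T=t]=\sum_w P(w\mid t)\,\mu_t(w).$$
All means that appear are assumed to be defined and finite. In Sections 3 and 4, sums over $w$ become integrals if $W$ is continuous. The loss is $L(x,y)=|x-y|$, as in all the proofs of [1].

### 2.2 Concentration of bounded variables

We use one outside result.

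**Hoeffding's inequality** [3]. If $Z_1,\dots,Z_m$ are independent with values in $[-1,1]$, then for $s>0$,
$$\Pr\Big[\sum_i (Z_i-EZ_i)\ge ms\Big]\le e^{-ms^2/2}.$$

### 2.3 Our contributions

- We derive both bounds of [1] from one identity. Decompositions of this kind are standard [4, 5], so here we shorten the argument of [1] but claim no new idea. (Sections 3 and 4)
- We prove the robust mean guarantee directly, without uniform convergence, a mean-shift lemma or sample splitting. This is the main simplification. (Section 5 and Supplement B)
- We compare our statement with the printed one, and show by example why its signs must be corrected. (Section 6)

## 3 Causal Error as a Telescoping Sum

Let $Q'$ be the distribution being reweighted. It will be either $Q$ or a robust version $Q_B$ of $Q$. Write $b_t(w)=E_{Q'}[Y\mid T=t,W=w]$.

**Definition 3.1 (Weighted representation and error terms).** A weighted representation is a distribution $R$ with $R(w\mid t)=\beta(w,t)\,Q'(w\mid t)$ and $R(Y\mid T,W)=Q'(Y\mid T,W)$. With hats denoting sample versions, put
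$$\alpha_t=\sum_w\beta(w,t)\,Q'(w\mid t)\,b_t(w),\qquad \hat\alpha_t=\sum_w\hat\beta(w,t)\,\hat Q'(w\mid t)\,\hat E_R[Y\mid T=t,W=w].$$
Thus $\hat\alpha_t=\hat E_R[Y\mid T=t]$, and the estimate of the ACE is $h(x_R)=\hat\alpha_1-\hat\alpha_0$. Its population version is $h^\infty(x_R)=\alpha_1-\alpha_0$. The sampling, bias and contamination terms are
$$
\begin{aligned}
VR_t&=\hat\alpha_t-\alpha_t,\\
WLD_t&=\sum_w\big(R(w\mid t)-P(w\mid t)\big)\,b_t(w),\\
\gamma_t&=\sum_w P(w\mid t)\,\big(\mu_t(w)-b_t(w)\big).
\end{aligned}
$$

**Theorem 3.2.** *For every weighted representation and every sample,*
$$h(x_R)-h^\infty(x_P)=(VR_1+WLD_1-\gamma_1)-(VR_0+WLD_0-\gamma_0).\tag{1}$$

*Proof.* Let $c_t=\sum_wP(w\mid t)\,b_t(w)$. Then
$$VR_t+WLD_t-\gamma_t=(\hat\alpha_t-\alpha_t)+(\alpha_t-c_t)+(c_t-E_P[Y\mid T=t])=\hat\alpha_t-E_P[Y\mid T=t].$$
Subtract the case $t=0$ from the case $t=1$. ∎

## 4 Bounds for ACE when $U$ is ignorable

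Here $Q'=Q$, and ignorability means that $Q(Y\mid T,W)=P(Y\mid T,W)$.

**Theorem 4.1 (Theorem 4.4 of [1]).** *If there are no unobserved confounders, every weighted representation satisfies*
$$L\big(h(x_R),h^\infty(x_P)\big)\le|VR_1|+|VR_0|+|WLD_1|+|WLD_0|.$$

See Supplement A for the proof.

## 5 Bounds for ACE when $U$ is not ignorable

Now let $W$ take $|W|<\infty$ values. Randomization gives $P(w\mid t)=Q(w)$. A *cell* is the set of rows sharing a value of $(T,W)$. Probabilities are conditional on $(T_i,W_i)_{i\le n}$ unless stated otherwise.

### 5.1 Estimating the mean of a contaminated cell

**Definition 5.1 (Contamination).** Row $i$ has a target outcome $Y_i^*\sim P(Y\mid T_i,W_i)$ and a hidden flag $F_i\in\{0,1\}$ with $\Pr[F_i=1]\le\eta$. The pairs $(Y_i^*,F_i)$ are independent across rows. If $F_i=0$, we observe $Y_i=Y_i^*$. If $F_i=1$, then $Y_i$ is arbitrary and may depend on the whole sample. In each cell,
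$$E_P\big[(Y-\mu_t(w))^4\mid T=t,W=w\big]\le C\sigma_{t,w}^4 .$$

The Huber model [10] used in [1, 2], whose target is the uncontaminated component, is the case where $F_i$ is independent of $Y_i^*$. We do not need this independence. The definition therefore also covers an experiment in which $U$ continues to affect the outcomes of the flagged units.

**Definition 5.2 (Robust mean [2, Algorithms 2 and 3]).** Fix $\epsilon>0$. In a given cell, choose any shortest closed interval containing at least a fraction $(1-\eta-\epsilon)(1-\eta)$ of the outcomes. The robust mean $\hat\mu$ is the average of the outcomes in that interval.

**Note 5.3.** Put $\delta=\eta+\epsilon$. As in [2], the contamination must be below an absolute constant, and we assume $\delta\le1/4$. Define
$$\gamma=32\,C^{1/4}\delta^{3/4}\,\max_t\sum_wQ(w)\,\sigma_{t,w}.$$
This is the term $\sum_wQ(w)\,O\big(C^{1/4}(\eta+\epsilon)^{3/4}\sigma\big)$ of [1], with an explicit constant.

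**Lemma 5.4.** *Consider a cell with $m\ge1$ rows and parameters $\mu,\sigma$. There is an event of probability at least $1-2e^{-m\delta^2/32}$, determined by that cell's pairs $(Y_i^*,F_i)$, on which*
$$|\hat\mu-\mu|\le32\,C^{1/4}\delta^{3/4}\sigma .$$
*If Definition 5.2 is applied to the population law of the observed outcome instead of a sample, the same bound holds deterministically.*

See Supplement B for the proof.

### 5.2 The loss bound

The robust distribution $Q_B$ keeps the law of $(T,W)$ and changes the conditional means of $Y$. Since [1] describes it informally, we cover three readings. The mean $b_t(w)$ under $Q'=Q_B$ may be:

- **(a)** the robust mean of the sample in cell $(t,w)$;
- **(b)** the robust mean of the observed population law in that cell;
- **(c)** the exactly decontaminated mean $\mu_t(w)$.

**Theorem 5.5 (Theorem 5.2 of [1], with signs corrected).** *Let $k>0$, and suppose that every cell has at least $32\,\delta^{-2}\log(2n^k)$ rows. Under each of (a), (b) and (c), with probability at least $(1-n^{-k})^{2|W|}$, every weighted representation of $Q_B$ satisfies*
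$$L\big(h(x_R),h^\infty(x_P)\big)\le|WLD_1|+|WLD_0|+|VR_1-\gamma_1|+|VR_0-\gamma_0|,\tag{2}$$
*where $|\gamma_0|,|\gamma_1|\le\gamma$. Under (b) and (c), this holds for every sample.*

**Corollary 5.5.1.** *For the IPW weights $\beta(w,t)=Q(w)/Q(w\mid t)$, both WLD terms vanish. The population error $L(h^\infty(x_R),h^\infty(x_P))$ is zero in the setting of Theorem 4.1, and is at most $2\gamma$ on the event of Theorem 5.5.*

See Supplement C for both proofs.

## 6 Evaluation: Comparing with the printed bounds

Theorem 4.1 is exactly the bound in [1]. Theorem 5.5 differs from the printed statement in the following ways.

**Signs of the bias terms.** The printed bound has $WLD_1+WLD_0$ without absolute values. For IPW, which is the case treated in its proof, this makes no difference. For general weights the printed form is false.

To see this, let $W$ be a fair bit, and take
$$Q(T=1\mid W=0)=\tfrac34,\qquad Q(T=1\mid W=1)=\tfrac14,\qquad Y=W,\qquad \beta=\hat\beta=1 .$$
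The ACE is $0$, while $h(x_R)\to\frac14-\frac34$ under i.i.d. sampling. So the loss tends to $\frac12$. However, $WLD_1=-\frac14$, $WLD_0=\frac14$, $VR_t\to0$ and $\gamma=0$, so the printed bound tends to $0$.

The failure persists with a true hidden confounder. Let $U$ influence $T$ while preserving these propensities, and let it shift the flagged outcomes by at most $\kappa$. Each term then changes by $O(\kappa)$, and $\kappa$ can be arbitrarily small.

**The contamination term.** In [1], $\gamma$ is an $O(\cdot)$ expression that appears once for each arm. We read each appearance as a quantity of that order, namely $\gamma_t$. A single positive number also suffices in two cases:

- Under (c), $\gamma_0=\gamma_1=0$. Any common number can replace them in (2), because it cancels in (1).
- Whenever $|VR_0|,|VR_1|\le\gamma$, both can be replaced by $3\gamma$, because $|VR_t-\gamma_t|\le2\gamma\le|VR_t-3\gamma|$.

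**Sample size.** The printed theorem leaves implicit the sample size required by [2], which is of order $\epsilon^{-2}$ times logarithmic factors. Ours is explicit, and $\delta^{-2}\le\epsilon^{-2}$.

For i.i.d. $(T_i,W_i)$ with all cell probabilities positive, the condition can be dropped for large $n$. Indeed, averaging Lemma 5.4 over the binomial cell sizes bounds the unconditional failure probability by
$$2\sum_{t,w}\Big(1-Q(w,t)\big(1-e^{-\delta^2/32}\big)\Big)^n,$$
which decays exponentially in $n$.

**Loss and notation.** The printed theorem mentions a general loss, but its proof takes the L1 loss. Some such normalization is necessary, since multiplying $L$ by a constant changes only the left side. One printed sampling term has $Q$ in place of $Q_B$. We follow the last line of the proof in [1], which has $Q_B$ in both arms.

## 7 Related Work

The framework and the two bounds are due to Desai and Sharma [1]. Exact decompositions of a weighted estimator's error into imbalance and noise appear in Ben-Michael et al. [4, Eq. (7)] and Huling and Mak [5], and identity (1) is of the same kind. Bonvini and Kennedy [11] study sharp bounds on the ACE in terms of the proportion of confounded units.

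The closest work to Lemma 5.4 is that of Lai, Rao and Vempala [2, Section 3.4.1]. The estimator and its rate are theirs. So is the observation that the shortest interval must overlap a short interval around the true mean. Prasad et al. refine this analysis [6] and treat a sample-split variant [7]. These proofs combine tail and counting estimates with a Vapnik–Chervonenkis bound over intervals and a lemma on the shift of a mean under conditioning. Our proof never needs the population mass or the population mean of the selected interval, which is why those tools disappear.

Lugosi and Mendelson [8, Section 2] give an elementary analysis of a different estimator. It uses a sample split, four quantile estimates and a conditional Bernstein bound. Their results, like those of [7, 9], have a sharper dependence on the sample size than Lemma 5.4. The bounds of [1] do not require this refinement.

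Our argument draws on three further ideas. Treating large clean observations as contamination is the oracle viewpoint of [7]. Comparing two large subsets of a sample underlies the resilience criterion of Steinhardt, Charikar and Valiant [12]. Controlling a score by low moments, once for each sign, is in the spirit of Catoni [13]. What we add is the particular score (3), which yields everything the interval estimator needs in the single inequality (4). We have not seen it used before.

## 8 Conclusion

The error bounds of Desai and Sharma follow from a telescoping sum and Hoeffding's inequality. The proof applies to their estimator, has explicit constants, and allows the adversary to coordinate across cells. For general weights, the confounded bound requires absolute values on its bias terms.

# Supplementary Materials

## A Proof of Theorem 4.1

Ignorability gives $b_t=\mu_t$, so $\gamma_t=0$. Apply the triangle inequality to (1). ∎

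## B Proof of Lemma 5.4

The estimator discards at most a fraction $\theta=1-(1-\delta)(1-\eta)=\eta+(1-\eta)\delta$ of the rows. Since $\eta\le\delta\le\frac14$,
$$\eta+\tfrac34\delta\le\theta\le2\delta,\qquad\theta<\tfrac12 .$$
Suppose $\sigma>0$. Center the outcomes at $\mu$ and measure them in units of $2C^{1/4}\delta^{-1/4}\sigma$. Then $EY_i^*=0$ and $E(Y_i^*)^4\le\delta/16$, and we must show that $|\hat\mu|\le16\delta$.

**PART I (The score).** Let $G$ be the set of unflagged rows with $|Y_i^*|\le1$. Fix a sign, put $X_i=\pm Y_i^*$, and define
$$Z_i=\begin{cases}X_i,&i\in G,\\ 1,&i\notin G.\end{cases}\tag{3}$$
We claim that $Z_i\le X_i+2X_i^4+\frac{11}8F_i$. This is clear on $G$. For unflagged rows outside $G$, it holds because $x+2x^4\ge1$ when $|x|\ge1$. For flagged rows, it holds because $x+2x^4$ has minimum $-\frac38$, attained at $x=-\frac12$. Taking expectations,
$$EZ_i\le\tfrac18\delta+\tfrac{11}8\eta\le\eta+\tfrac12\delta\le\theta-\tfrac14\delta .$$
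The $Z_i$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-2e^{-m\delta^2/32}$, we have $\sum_iZ_i\le\theta m$ for both signs. Equivalently,
$$\Big|\sum_{i\in G}Y_i\Big|+|G^c|\le\theta m.\tag{4}$$
This event depends only on the pairs $(Y_i^*,F_i)$, because $Y_i=Y_i^*$ on $G$.

**PART II (Counting).** Assume (4). Then $[-1,1]$ contains at least $(1-\theta)m$ outcomes, so the selected interval has length at most $2$. Each of these two intervals contains more than half of the outcomes, so they meet. Hence the selected interval lies in $[-3,3]$.

Let $S$ be the set of rows in the selected interval, so that $|S^c|\le\theta m$. Then
$$\Big|\sum_{i\in S}Y_i\Big|\le\underbrace{\Big|\sum_{i\in G}Y_i\Big|+3\,|S\setminus G|}_{\le\,3\theta m\ \text{by (4)}}+\underbrace{|G\setminus S|}_{\le\,\theta m}\le4\theta m .$$
Dividing by $|S|>m/2$ gives $|\hat\mu|\le8\theta\le16\delta$.

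**Remaining cases.** If $\sigma=0$, center without rescaling. Part I still applies, and under (4) the selected interval is $\{0\}$, so $\hat\mu=0$.

For the population statement, replace sample averages by expectations and fractions of rows by probabilities. The bound on $EZ_i$ then gives (4) directly, and Part II is unchanged. ∎

## C Proofs of Theorem 5.5 and Corollary 5.5.1

*Proof of Theorem 5.5.* Inequality (2) is the triangle inequality applied to (1). It remains to bound $\gamma_t$, which does not depend on the weights.

Under (a), the event of Lemma 5.4 has probability at least $1-n^{-k}$ in each of the $2|W|$ cells. These events depend on disjoint sets of pairs $(Y_i^*,F_i)$, so they are independent whatever the adversary does. They therefore all hold with probability at least $(1-n^{-k})^{2|W|}$, and then
$$|\gamma_t|\le\sum_wQ(w)\,|\mu_t(w)-b_t(w)|\le32\,C^{1/4}\delta^{3/4}\sum_wQ(w)\,\sigma_{t,w}\le\gamma .$$
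Under (b), the same estimate holds deterministically by the population part of Lemma 5.4. Under (c), $\gamma_t=0$. ∎

*Proof of Corollary 5.5.1.* For IPW, $R(w\mid t)=Q(w)=P(w\mid t)$, so $WLD_t=0$. Identity (1), with $\alpha_t$ in place of $\hat\alpha_t$, gives
$$h^\infty(x_R)-h^\infty(x_P)=\gamma_0-\gamma_1 .$$
This is zero under ignorability, and has absolute value at most $2\gamma$ on the event of Theorem 5.5. ∎
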